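# Two Parameter Hierarchical Clustering, Tangles and Minimal Hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Summary.** We study two parameter hierarchical clustering of finite weighted dissimilarity spaces. The parameters are a scale and a mass, and no density estimate is supplied. Among the functors that give the evident answer on spaces of small diameter and on a family of nine point spaces, there is a final one. Its clusters are a variant of the tangles of Robertson and Seymour, and it is stable with respect to outliers. Our main theorem finds its large sample limit. Draw $n$ independent points from a Lipschitz density with integrable gradient on $\mathbb R^d$, $d\geq2$, and use scales $\varepsilon_n\to0$ with $n\varepsilon_n^d\to\infty$. Then the hierarchy in the mass parameter, rescaled by $\varepsilon_n$, converges in probability to the tree of tangles of the density weighted perimeter, even if $o(n\varepsilon_n)$ points are corrupted. This tree differs in general from Hartigan's cluster tree, and it branches along hypersurfaces that locally minimize weighted area. A law of large numbers for the branch-width of the associated random geometric graphs follows.

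**Key words:** Hierarchical clustering, chaining effect, functoriality, tangles, minimal hypersurfaces.

## 1 Introduction

A theory of a clustering method should explain why that method is the one to use, how it reacts to errors in the data, and what it estimates. After Kleinberg's impossibility theorem [14], Carlsson and Mémoli [3] answered all three questions for single linkage. That method, however, suffers from the *chaining effect*: a few stray points are enough to join two large groups.

To address this, Carlsson and Mémoli [4] introduced a second parameter, which thresholds a function given along with the data, such as a density estimate. They characterized the resulting method and stated a stability theorem for it. Their axioms leave the function unspecified, their metric does not allow for outliers, and convergence is mentioned as a problem to be resolved.

Later work supplies parts of the missing theory. Large families of density sensitive functors appear in [5, 7]. Hartigan's *cluster tree* [13], formed by the components of the superlevel sets of a density, is estimated consistently by robust single linkage [6] and by the methods of Rolle and Scoccola [22], which are also stable in the Gromov–Hausdorff–Prokhorov distance. Blumberg and Lesnick [2] proved that Sheehy's subdivision-Rips bifiltration is stable in the Gromov–Prokhorov distance, which allows outliers, and that the degree-Rips bifiltration is not continuous in that distance.

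Here we ask which method results from simply forbidding chaining, and what that method estimates. We require that a set of mass less than $k$ should not join clusters of strength $k$, and we require this only of certain nine point spaces. Together with a normalization, this singles out a functor $\mathcal T$ to which every other such functor maps in exactly one way (Theorem 1). We prove that $\mathcal T$ is 1-Lipschitz for a distance of Gromov–Prokhorov type (Theorem 2).

On the line, $\mathcal T$ is exactly the cluster tree of a kernel density estimate. In higher dimensions it estimates something else. Under the hypotheses in the summary, it converges to a tree defined by the functional $A\mapsto\int_{\partial A}\rho$ (Theorem 3). Two branches of this tree meet at the least weighted area of a hypersurface separating them, and the cheapest separating cuts of the sample converge to such hypersurfaces (Corollary 1). A thin filament of high density merges two branches of the cluster tree, but it need not merge two branches of this one (Example 4).

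The clusters of $\mathcal T$ are known combinatorial objects. They are weighted forms of the *profiles* of Diestel, Hundertmark and Lemanczyk [8], which generalize the *tangles* of Robertson and Seymour [21]. Tangles were proposed as clusters in [9] and related to single linkage in [10]. The papers [11, 15] show that particular tangles detect the groups in Gaussian mixtures and other models, and continuous tangles occur in the study of knots [17]. We know of no earlier theorem giving the limit of the whole tree of tangles of a sample.

Individual cuts of random geometric graphs are known to converge to perimeter: see [12] for edge cuts, and [19] for edge and vertex cuts when $n\varepsilon_n^d\gg\log n$. Such results control minimizers. A tangle chooses a side of *every* cheap cut, so its convergence needs a further argument, which is the interpolation estimate of Lemma 2. We also allow the mean degree to diverge arbitrarily slowly. Corollary 2 gives the limit of the rescaled branch-width. For uniform samples in a square, the order of magnitude of the comparable parameter treewidth was found in [18].

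## 2 Notation and Terminology

A *weighted space* is a triple $(X,d_X,\mu_X)$, where $X$ is a finite set, $d_X\geq0$ is symmetric and vanishes on the diagonal, and $\mu_X$ is a finite measure. Points may have mass zero. As in [14], the triangle inequality is not required, and the proof of Theorem 1 uses this freedom. A *morphism* $\phi:X\to Y$ is a map that does not increase dissimilarities and satisfies $\phi_*\mu_X\leq\mu_Y$.

Given $\varepsilon,k>0$, a subset of $X$ is a *clique* if its diameter is at most $\varepsilon$. It is *heavy* if its mass is at least $k$.

A **clustering functor** $\mathcal C$ assigns finite sets $\mathcal C_{\varepsilon,k}(X)$ to each weighted space. It is functorial in $X$ and in the parameters, with *structure maps* $\mathcal C_{\varepsilon,k}(X)\to\mathcal C_{\varepsilon',k'}(X)$ for $\varepsilon\leq\varepsilon'$ and $k\geq k'$.

A *$(\delta,\alpha)$-interleaving* of two such families $F,G$ consists of maps $F_{\varepsilon,k}\to G_{\varepsilon+\delta,k-\alpha}$ and $G_{\varepsilon,k}\to F_{\varepsilon+\delta,k-\alpha}$, for $k>\alpha$. These must commute with the structure maps, and their composites must be structure maps whenever $k>2\alpha$. Omitting the first parameter defines $\eta$-interleavings of families $(F_t)_{t>0}$.

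We write $\wedge$ and $\vee$ for the pointwise minimum and maximum.

## 3 Clustering without Chaining: a Characterization Theorem

A *cut* of $X$ at scale $\varepsilon$ is a function $u:X\to\{-1,0,1\}$ such that $d_X(x,x')>\varepsilon$ whenever $u(x)=1$ and $u(x')=-1$. Its *order* is $|u|:=\mu_X\{u=0\}$, and it is *light* if $|u|<k$. Cuts are closed under negation, $\wedge$ and $\vee$, and

$$|u\wedge v|+|u\vee v|=|u|+|v|.\tag{1}$$

A *thickening* of $u$ is a cut obtained by changing some values of $u$ to $0$.

**Definition 1 (Clusters).** *A cluster of $X$ of scale $\varepsilon$ and strength $k$ is a set $\tau$ of light cuts such that, for all light cuts $u,v$:*

1. *$u\in\tau$ if and only if $-u\notin\tau$.*
2. *If $u\in\tau$ and $u\leq v$, then $v\in\tau$.*
3. *If $u,v\in\tau$ and $u\wedge v$ is light, then $u\wedge v\in\tau$.*

*The set of these clusters is denoted by $\mathcal T_{\varepsilon,k}(X)$.*

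One reads $u\in\tau$ as saying that the cluster lies on the positive side of $u$. A morphism $\phi$ sends $\tau$ to $\{v\text{ light}:v\circ\phi\in\tau\}$, and the structure maps restrict $\tau$ to a smaller set of cuts. This makes $\mathcal T$ a clustering functor.

**Lemma 1.** *Let $\tau\in\mathcal T_{\varepsilon,k}(X)$.*

*(a) No cut $u\leq0$ belongs to $\tau$.*

*(b) If $u'$ is a light thickening of $u$, then $u'\in\tau$ if and only if $u\in\tau$.*

*(c) If $u\in\tau$, then $\{u\geq0\}$ is heavy.*

*(d) If $u,v\in\tau$ and $v\leq0$ on $\{u=0\}$, then $u\wedge v\in\tau$.*

*Proof.* In (a) we have $u\leq-u$, so $u\in\tau$ would give $-u\in\tau$. In (b), the cut $u\wedge(-u')$ is nonpositive and vanishes only where $u'$ does. By (a), $u$ and $-u'$ cannot both lie in $\tau$, and the same holds for $-u$ and $u'$. If (c) failed, $u\wedge0$ would be a light thickening of $u$, contrary to (a) and (b). In (d), $u\wedge v$ vanishes only where $v$ does, so it is light. ∎

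*Example 1.* On a heavy clique $K$, every light cut takes exactly one of the values $\pm1$. Hence $\tau_K:=\{u\text{ light}:u\geq0\text{ on }K\}$ is a cluster, and nested heavy cliques give the same cluster. If all points are heavy, light cuts have no zeros. Definition 1 then describes the ultrafilters on the finite set of single linkage blocks, so $\mathcal T$ reduces to single linkage.

*Example 2.* Let $X\subset\mathbb R$ and $H=\{a:\mu_X[a,a+\varepsilon]\geq k\}$. Up to translation, $H$ is the superlevel set at height $k/\varepsilon$ of the uniform kernel density estimate. We claim that heavy windows induce a bijection from the components of $H$ to $\mathcal T_{\varepsilon,k}(X)$.

Let $u_a$ equal $-1$ to the left of $[a,a+\varepsilon]$, $0$ on it, and $1$ to its right. It is a thickening of $u_{a'}$ for all $a'$ near $a$. So the cluster of a window is locally constant on $H$, and different components are distinguished by a light cut $u_a$ between them.

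Given $\tau$, the condition $u_a\in\tau$ is locally constant off $H$. It holds far to the left and fails far to the right. Hence some component $[a,b]$ has $u_{a-\gamma},-u_{b+\gamma}\in\tau$ for small $\gamma>0$. If $\tau$ were not the cluster of this component, some $s\in\tau$ would be nonpositive on $X\cap[a,b+\varepsilon]$. Two applications of Lemma 1(d) would put the nonpositive cut $s\wedge u_{a-\gamma}\wedge(-u_{b+\gamma})$ in $\tau$, which is impossible.

A *cross* for $(\varepsilon,k)$ is a weighted space on $\{-1,0,1\}^2$ with two properties:

- Two points have dissimilarity at most $\varepsilon$ exactly when they are *neighbors*, meaning that each coordinate differs by at most $1$.
- Each coordinate axis has mass less than $k$.

Its four closed *quadrants* are its maximal cliques. Every heavy clique lies in exactly one of them.

**Theorem 1.** *Consider the following conditions on a clustering functor $\mathcal C$, imposed for all $\varepsilon,k$.*

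*(I) If $X$ is a clique, then $\mathcal C_{\varepsilon,k}(X)$ has one element when $X$ is heavy, and none otherwise.*

*(II) If $X$ is a cross, the inclusions of its quadrants induce a bijection $\bigsqcup_Q\mathcal C_{\varepsilon,k}(Q)\to\mathcal C_{\varepsilon,k}(X)$.*

*(III) Any two distinct elements of $\mathcal C_{\varepsilon,k}(X)$ have distinct images under some morphism from $X$ to a cross.*

*The functor $\mathcal T$ satisfies all three. Every $\mathcal C$ satisfying (I) and (II) admits exactly one natural transformation $\mathcal C\to\mathcal T$, and it is injective if $\mathcal C$ also satisfies (III).*

Thus $\mathcal T$ is the final functor satisfying (I) and (II), which determines it up to unique isomorphism. It is also the largest functor satisfying (I)–(III).

*Proof.* **(1)** On a clique every cut is nonnegative or nonpositive. If the clique is not heavy, the zero cut is light and property 1 cannot hold. With Lemma 1(a) and Example 1, this gives (I) for $\mathcal T$.

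Let $X$ be a cross with coordinate functions $u,v$, which are light cuts. Different heavy quadrants give different clusters. Conversely, let $\tau$ be a cluster. By symmetry we may assume $u,v\in\tau$. The quadrant $Q=\{u\wedge v\geq0\}$ is heavy, since otherwise $u\wedge v$ would belong to $\tau$ and violate Lemma 1(c).

If $\tau\neq\tau_Q$, some $s\in\tau$ is nonpositive on $Q$. We reach a contradiction by showing that the nonpositive cut $s\wedge u\wedge v$ lies in $\tau$. If $s(0,-1)\leq0$, Lemma 1(d) gives first $s\wedge u\in\tau$ and then $s\wedge u\wedge v\in\tau$. The case $s(-1,0)\leq0$ is symmetric. Otherwise $s$ equals $1$ at both points, so it vanishes at $(0,0)$, $(1,0)$ and $(0,1)$. These are the zeros of $u\wedge v$. Hence $u\wedge v$ is light and lies in $\tau$, and Lemma 1(d) applies again. This proves (II).

**(2)** For light cuts $u,v$ of an arbitrary $X$, let $X[u,v]$ be the cross with measure $(u,v)_*\mu_X$, dissimilarity $0$ between neighbors, and dissimilarity $\delta$ between other pairs. Take $\delta>\varepsilon$ small enough that $(u,v):X\to X[u,v]$ is a morphism. The morphisms $(u,1)$ show that $\mathcal T$ satisfies (III).

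Now let $\mathcal C$ satisfy (I) and (II). Its elements on a cross correspond to the heavy quadrants. By functoriality, a morphism of crosses sends the element of $Q$ to the element of the quadrant containing the image of $Q$.

An element $c\in\mathcal C_{\varepsilon,k}(X)$ therefore determines a heavy quadrant $Q_c(u,v)$ of $X[u,v]$. This quadrant does not depend on $\delta$, because decreasing $\delta$ is a morphism. Let $\tau_c$ be the set of light $u$ for which the first coordinate is nonnegative on $Q_c(u,1)$.

For every light cut $g$ of $X[u,v]$, the map $(g,1)$ is a morphism from $X[u,v]$ to $X[g\circ(u,v),1]$. Consequently

$$g\circ(u,v)\in\tau_c\iff g\geq0\text{ on }Q_c(u,v).\tag{2}$$

Taking for $g$ the coordinates, their negatives and, when it is light, their minimum gives properties 1 and 3. Suppose that $u\leq v$, $u\in\tau_c$ and $v\notin\tau_c$. Then $Q_c(u,v)$ has mass $\mu_X\{u\geq0\geq v\}\leq|u|<k$, a contradiction. So $\tau_c$ is a cluster.

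**(3)** For a morphism $\phi:X\to Y$ and a light cut $v$ of $Y$, the identity $X[v\circ\phi,1]\to Y[v,1]$ is a morphism. Hence $c\mapsto\tau_c$ is natural in $X$. Next let $u$ be a light cut for $(\varepsilon',k')$, where $\varepsilon'\geq\varepsilon$ and $k'\leq k$. One space $X[u,1]$ then serves as a cross for both pairs of parameters, and on it the structure map preserves quadrants. This gives naturality in the parameters.

Any natural transformation $\mathcal C\to\mathcal T$ is forced on cliques by (I), and hence on crosses by (II), where it is bijective. The morphisms $(u,1)$ then force it on every $X$. Bijectivity on crosses, together with (III), gives injectivity. ∎

*Example 3.* Heavy cliques, modulo the equivalence relation generated by inclusion, form a functor satisfying (I) and (II). It is the set of components of the weighted subdivision-Rips bifiltration. The degree-Rips method violates (II), because a point of arbitrarily small mass between two heavy points joins them.

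## 4 Metric Stability of $\mathcal T$

**Definition 2.** *A $(\delta,\alpha)$-matching of $X$ and $Y$ is a measure $\pi$ on $X\times Y$ such that:*

1. *The marginals of $\pi$ are at most $\mu_X$ and $\mu_Y$, and each falls short by total mass at most $\alpha$.*
2. *$|d_X(x,x')-d_Y(y,y')|\leq\delta$ for all $(x,y),(x',y')$ in the support of $\pi$.*

*Let $\mathbf D(X,Y)$ be the infimum of $\max(\delta,\alpha)$ over all matchings.*

This is a form of Gromov's box distance. For metric probability spaces that distance is equivalent to the Gromov–Prokhorov distance [16].

**Theorem 2.** *A $(\delta,\alpha)$-matching induces a $(\delta,\alpha)$-interleaving of $\mathcal T(X)$ and $\mathcal T(Y)$. In particular, their interleaving distance is at most $\mathbf D(X,Y)$.*

*Proof.* Call $x$ and $y$ *partners* if $\pi(x,y)>0$. Let $v$ be a cut of $Y$ at scale $\varepsilon+\delta$. Put $v^X(x)=\pm1$ if $x$ has a partner at which $v=\pm1$, and $v^X(x)=0$ otherwise. By Definition 2, this is a well defined cut at scale $\varepsilon$, and $|v^X|\leq|v|+\alpha$.

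The operation $v\mapsto v^X$ is odd and monotone, and $(v\wedge w)^X$ is a thickening of $v^X\wedge w^X$. By Lemma 1(b), each $\tau\in\mathcal T_{\varepsilon,k}(X)$ therefore gives a cluster

$$\{v:|v|<k-\alpha,\ v^X\in\tau\}\in\mathcal T_{\varepsilon+\delta,k-\alpha}(Y).$$

These maps, and the symmetric ones, commute with restriction.

Let $u$ be a cut of $X$ at scale $\varepsilon+2\delta$ with $|u|<k-2\alpha$. Setting $u$ to zero at all points without partners gives a common thickening of $u$ and $(u^Y)^X$, of order less than $k$. So $(u^Y)^X\in\tau$ if and only if $u\in\tau$, and the composite is the structure map. The other composite is treated in the same way. ∎

## 5 Large Samples: a Convergence Theorem

From now on $d\geq2$, and $\rho$ is a Lipschitz probability density on $\mathbb R^d$ with $\int|\nabla\rho|<\infty$. In particular $\rho$ is bounded and tends to zero at infinity. Write $\mu=\rho\,dx$ and $\Omega=\{\rho>0\}$. Sets are taken modulo $\mu$-null sets, with distance $\mu(A\triangle B)$. The *weighted perimeter* is

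$$P(A):=\sup\Big\{\int_A\operatorname{div}\varphi\,dx:\ \varphi\in C^1_c(\Omega;\mathbb R^d),\ |\varphi|\leq\rho\Big\}.$$

We use the coarea formula and the following standard facts, which follow from [1, Chapter 3] applied locally in $\Omega$.

- $P(A)=\int_{\partial A}\rho$ when $A$ has Lipschitz boundary.
- $P$ is lower semicontinuous, and each set $\{P\leq s\}$ is compact.
- $P(A^c)=P(A)$ and $P(A\cap B)+P(A\cup B)\leq P(A)+P(B)$.
- For almost every $a$, the sets $C,C'$ obtained by exchanging the parts of $A$ and $B$ in $\{x_i>a\}$ satisfy

$$P(C)+P(C')\leq P(A)+P(B)+2\int_{\{x_i=a\}\cap(A\triangle B)}\rho.\tag{3}$$

**Definition 3 (Tangles of a Density).** *For $t>0$, let $\mathcal T_t(\rho)$ consist of the subsets $\tau\subset\{P<t\}$ such that, for all $A,B$ of perimeter less than $t$:*

1. *$A\in\tau$ if and only if $A^c\notin\tau$.*
2. *If $A\in\tau$ and $A\subset B$, then $B\in\tau$.*
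3. *If $A,B\in\tau$ and $P(A\cap B)<t$, then $A\cap B\in\tau$.*
4. *The set $\tau\cap\{P\leq s\}$ is closed for every $s<t$.*

*The structure maps are given by restriction.*

*Example 4.* Suppose $\rho\geq h>0$ on a ball of radius $r$. By the relative isoperimetric inequality, a set of perimeter less than $t=c_dhr^{d-1}$ fills either less than one third or more than two thirds of the volume of the ball. The sets of the second kind form an element of $\mathcal T_t(\rho)$.

Now let $D$ consist of two distant unit balls joined by a segment, and let $\rho$ be proportional to $(1-\operatorname{dist}(\cdot,D)/\gamma)_+$. All nonempty superlevel sets are connected, so Hartigan's tree has one branch. A half-space containing one ball and bisecting the segment has perimeter $O(\gamma^{d-1})$. For small $\gamma$ the two balls therefore give distinct tangles.

**Theorem 3.** *Let $d$ and $\rho$ be as above, and let $X_n$ consist of $n$ independent samples from $\rho$, each of mass $1/n$. Suppose that $\varepsilon_n\to0$ and $n\varepsilon_n^d\to\infty$. Let $Y_n$ be obtained from $X_n$ by adding, deleting or moving at most $j_n=o(n\varepsilon_n)$ points of mass $1/n$, in any manner. Then for every $\eta>0$, with probability tending to one, the families*

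$$t\mapsto\mathcal T_{\varepsilon_n,t\varepsilon_n}(Y_n)\qquad\text{and}\qquad t\mapsto\mathcal T_t(\rho)$$

*are $\eta$-interleaved.*

The proof rests on three lemmas. The first says that a cluster cannot distinguish two nearby cuts. It plays the role of the interpolation lemmas of min-max theory [20].

**Lemma 2.** *For $M>0$ put $\omega(\theta)=36\,d\,M^{1/d}\theta^{1-1/d}$.*

*(a) Let $X\subset\mathbb R^d$ be a weighted space and let $\ell_0\geq6\varepsilon$. Assume that every axis parallel cube of side $\ell\geq\ell_0$ has mass at most $M\ell^d$. If two cuts $u,v$ satisfy*

$$\max(|u|,|v|)+\varepsilon\,\omega(\mu_X\{u\neq v\})+M\ell_0^d<k,$$

*then each $\tau\in\mathcal T_{\varepsilon,k}(X)$ contains both or neither.*

*(b) Assume $\rho\leq M$. If $\max(P(A),P(B))+\omega(\mu(A\triangle B))<t$, then each $\tau\in\mathcal T_t(\rho)$ contains both or neither of $A,B$.*

*Proof.* (a) Call a pair of light cuts *split* if exactly one of them lies in $\tau$. Suppose that $u,v$ is split, and put $D=\{u\neq v\}$ and $\theta=\mu_X(D)$. We shall shrink $D$ while keeping the pair split.

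Let $\ell_j=(3/2)^j\ell_0$, and suppose $D$ lies in a cube of side $\ell=\ell_j$ with $j\geq1$. In a given coordinate direction, the middle third of this cube accommodates at least $\ell/(6\varepsilon)$ disjoint slabs $\{a\leq x_i\leq a+\varepsilon\}$. One of them meets $D$ in mass at most

$$\beta_j:=6\varepsilon\min(\theta,M\ell_j^d)/\ell_j.$$

Define $w$ to equal $u$ on $\{x_i<a\}$ and $v$ on $\{x_i>a+\varepsilon\}$. On the slab, let it equal $0$ on $D$ and the common value of $u,v$ elsewhere. Then $w$ thickens $u$ on $\{x_i\leq a+\varepsilon\}$ and thickens $v$ on $\{x_i\geq a\}$. Any two points within distance $\varepsilon$ lie together in one of these half-spaces, so $w$ is a cut.

Define $w'$ with $u$ and $v$ exchanged. Then $|w|+|w'|\leq|u|+|v|+2\beta_j$. One of the two, say $w$, thus has order at most $\max(|u|,|v|)+\beta_j$. Provided it is light, one of the pairs $(u,w)$, $(w,v)$ is split. That pair differs only on a subset of $D$ whose extent in direction $i$ is at most $2\ell/3$.

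After $d$ such steps, the set where the pair differs lies in a cube of side $\ell_{j-1}$. We continue down to side $\ell_0$. The total increase of the larger order is at most

$$6d\varepsilon\sum_{j\in\mathbb Z}\min(\theta/\ell_j,\,M\ell_j^{d-1})\leq\varepsilon\,\omega(\theta).$$

Here we split the sum at $\ell=(\theta/M)^{1/d}$ into two geometric series of ratio at most $2/3$, using $d\geq2$. So all the chosen cuts are indeed light. The final pair differs on mass at most $M\ell_0^d$, and hence has a common light thickening. This contradicts Lemma 1(b).

(b) Suppose that $A,B$ is split. Since $\int_0^\infty P([-R,R]^d)\,dR=1$, there are arbitrarily large cubes of arbitrarily small perimeter. By property 4, intersecting $A$ and $B$ with a suitable one keeps the pair split and preserves the hypothesis.

Now perform the same steps with hyperplanes in place of slabs. By (3) and Fubini's theorem, a step at side $\ell$ costs at most $6\min(\theta,M\ell^d)/\ell$. Continuing indefinitely gives $A_j\in\tau$ and $B_j^c\in\tau$, with perimeters at most some $s<t$ and $\mu(A_j\triangle B_j)\to0$. By compactness and property 4, some set and its complement both lie in $\tau$, a contradiction. ∎

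We next isolate what is needed from the sample. Write $\varepsilon=\varepsilon_n$, and let $\mu_n$ be the empirical measure. Tile $\mathbb R^d$ by *blocks*, which are cubes of side $\varepsilon$, and divide each block into $m^d$ equal cubical *cells*. Two blocks are adjacent if their closures meet. A finite set $Z$ of blocks is *atypical* if

$$\sum_{\text{cells }c\text{ of }Z}|\mu_n(c)-\mu(c)|>\#Z\cdot\varepsilon^dm^{-d-1},$$

and *typical* otherwise. Let $W_n(R)$ be the sum of $(\varepsilon\,\#Z)^d$ over all connected atypical $Z$ meeting the ball $B(0,R)$. Fix $M=3^de^2\|\rho\|_\infty$ and $\ell_0=\varepsilon^{2/3}$. Note that $\varepsilon=o(\ell_0)$ and $M\ell_0^d=o(\varepsilon)$.

**Lemma 3.** *If $m=m_n\to\infty$ slowly enough, then $W_n(R)\to0$ in probability for every $R$. Moreover, with probability tending to one, $X_n$ satisfies the hypothesis on cubes in Lemma 2(a).*

*Proof.* Let $\#Z=j$. Apply Bernstein's inequality to each of the $2^{jm^d}$ choices of signs for the cells of $Z$. The probability that $Z$ is atypical is at most

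$$2^{jm^d}\exp(-c\,j\,n\varepsilon^dm^{-2d-2})=:e^{-j\lambda_n},$$

where $c>0$ depends only on $\rho$. For slowly growing $m$ we have $\lambda_n\to\infty$. A block belongs to at most $C_d^{\,j}$ connected sets of $j$ blocks, so $\mathbb E\,W_n(R)\leq C_R\sum_{j\geq1}j^dC_d^{\,j}e^{-j\lambda_n}\to0$.

Put $N=\lceil e^2\|\rho\|_\infty n\ell_0^d\rceil$, which is at least $n^{1/3}$ for large $n$. A cube $Q$ of the grid of side $\ell_0$ contains $N$ or more points with probability at most $(en\mu(Q)/N)^N\leq n\mu(Q)e^{2-N}$. The sum over all $Q$ tends to zero. Finally, a cube of side $\ell\geq\ell_0$ meets at most $(3\ell/\ell_0)^d$ grid cubes. ∎

Every subsequence thus has a further subsequence along which, almost surely, $W_n(R)\to0$ for all $R$ and the bound on cubes eventually holds. It suffices to prove our assertions along such subsequences. We therefore **assume these two properties from now on** and argue deterministically.

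For large $n$, every finite connected set of blocks that meets a fixed ball and has diameter above a fixed positive constant is then typical. Applying this to the blocks meeting a large ball gives

$$\Delta_n:=\sum_{\text{all cells }c}|\mu_n(c)-\mu(c)|\longrightarrow0.$$

Each cell meets $X_n$ in a clique when $n$ is large. For a cut $u$ of $X_n$, define $\bar u$ on $\mathbb R^d$ to be $\pm1$ on cells containing a point where $u=\pm1$, and $0$ on the remaining *zero cells*. Then

$$\mu\{\bar u=0\}\leq|u|+\Delta_n,\qquad\mu_n\{u\neq v\}\leq\mu\{\bar u\neq\bar v\}+|u|+|v|+\Delta_n.\tag{4}$$

Put $\operatorname{dist}(u,A)=\mu\{\bar u\neq1_A-1_{A^c}\}$, and write $u_n\to A$ when this tends to zero. The functions $\overline{u\wedge v}$ and $\bar u\wedge\bar v$ agree wherever the first is nonzero. So for cuts of order $O(\varepsilon)$, the limits $u_n\to A$ and $v_n\to B$ imply $-u_n\to A^c$, $u_n\wedge v_n\to A\cap B$ and $u_n\vee v_n\to A\cup B$.

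**Lemma 4.** *(a) If $|u_n|/\varepsilon_n\to s<\infty$ along a subsequence, then a further subsequence converges to a set $A$ with $P(A)\leq s$.*

*(b) For sets $A,B$ of finite perimeter there are cuts $u_n\to A$ and $v_n\to B$ such that the upper limits of $|u_n|/\varepsilon_n$, $|v_n|/\varepsilon_n$ and $|u_n\wedge v_n|/\varepsilon_n$ are at most $P(A)$, $P(B)$ and $P(A\cap B)$, respectively.*

*Proof.* (a) Put $\varepsilon'=\varepsilon(1-2\sqrt d/m)$ and

$$g_n(x)=\big(1-\operatorname{dist}(x,\{\bar u_n=1\})/\varepsilon'\big)_+.$$

Then $g_n=(1+\bar u_n)/2$ off the zero cells. Its gradient has norm at most $1/\varepsilon'$ and vanishes almost everywhere off the zero cells.

Fix open sets $U\Subset U'\Subset\Omega$, and let $h>0$ be a lower bound for $\rho$ near the closure of $U'$. Take the blocks that meet $U'$ and contain a zero cell, and consider the connected components $Z$ of this family that meet $U$.

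The zero cells of $Z$ have $\mu$-mass at least $\#Z\cdot h\varepsilon^dm^{-d}$. If $Z$ is typical, their $\mu_n$-mass is therefore at least $1-1/(hm)$ times their $\mu$-mass. Since $u_n$ vanishes at all sample points in zero cells, the zero cells of all typical components have total $\mu$-mass at most $(1+o(1))|u_n|$.

If $Z$ is atypical, its diameter is $o(1)$, uniformly in $Z$. All blocks adjacent to it then lie in $U'$, so those outside $Z$ contain no zero cell. Let $F$ be the closed union of the blocks of $Z$. The field $1_F\nabla g_n$ equals $\nabla g_n$ near $F$ and vanishes off $F$. Being locally a gradient on $\mathbb R^d$, it is the gradient of a Lipschitz function $f_Z$. As $d\geq2$, we may take $f_Z=0$ outside the convex hull of $F$. Hence

$$\|f_Z\|_{L^1}\leq\operatorname{diam}(F)\,\|\nabla f_Z\|_{L^1}\leq C\varepsilon^d(\#Z)^2\leq C(\varepsilon\,\#Z)^d.$$

Subtract all these functions from $g_n$ to obtain $\tilde g_n$. If $U\subset B(0,R)$, then

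$$\|\tilde g_n-g_n\|_{L^1}\leq CW_n(R)\to0,\qquad\int_U\rho\,|\nabla\tilde g_n|\leq s+o(1).$$

By Rellich's theorem and an exhaustion of $\Omega$, a subsequence of $g_n$ converges in $L^1(\mu)$. By (4), the limit is an indicator $1_A$ and $u_n\to A$. For $\varphi\in C^1_c(U;\mathbb R^d)$ with $|\varphi|\leq\rho$, we get $\int_A\operatorname{div}\varphi=\lim\int\tilde g_n\operatorname{div}\varphi\leq s$. Thus $P(A)\leq s$.

(b) Passing to complements, we may prove the statement with $\vee$ in place of $\wedge$ and $C=A\cup B$ in place of $A\cap B$.

The cutoff $\chi_a=\min(1,(\rho/a-1)_+)$ has compact support in $\Omega$. As $a\to0$, it tends to $1$ on $\Omega$, and

$$\int\rho\,|\nabla\chi_a|\leq2\int_{\{a<\rho<2a\}}|\nabla\rho|\to0.$$

Multiply $1_A,1_B,1_C$ by these cutoffs and mollify with a common nonnegative kernel. This gives functions $g^A_j,g^B_j,g^C_j\in C_c^\infty(\Omega)$ with values in $[0,1]$ and $g_j^C\leq g_j^A+g_j^B$. They satisfy $g_j^A\to1_A$ in $L^1(\mu)$ and $\limsup_j\int\rho\,|\nabla g_j^A|\leq P(A)$, and likewise for $B$ and $C$.

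Lower semicontinuity and the coarea formula imply that $r\mapsto P\{g_j^A\geq r\}$ converges to the constant $P(A)$ in $L^1(0,1)$. The same holds for $B$ and $C$. By Sard's theorem we can choose regular levels in $(1/4,1/3)$ for $g_j^A,g_j^B$, and in $(2/3,3/4)$ for $g_j^C$, whose superlevel sets $E_j,F_j,G_j$ converge to $A,B,C$ together with their perimeters. These are compact sets with smooth boundary, and $G_j\subset E_j\cup F_j$.

For such a set $E$, let $u_E$ be the cut equal to $1$ on $E$, to $0$ where $0<\operatorname{dist}(\cdot,E)\leq\varepsilon$, and to $-1$ elsewhere. There are $O(\varepsilon^{1-d})$ blocks within distance $\varepsilon$ of $\partial E$. Each connected component of this family covers a component of $\partial E$, and so is typical for large $n$. The cells meeting the collar $\{0<\operatorname{dist}(\cdot,E)\leq\varepsilon\}$ have $\mu$-mass $\varepsilon(P(E)+o(1))$. It follows that $u_E\to E$ and $\limsup|u_E|/\varepsilon\leq P(E)$.

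Letting $j\to\infty$ slowly with $n$, we obtain cuts $u_n\to A$, $v_n\to B$ and $w_n\to C$ with $w_n\leq u_n\vee v_n$. Their rescaled orders have upper limits at most $P(A)$, $P(B)$ and $P(C)$.

Replace $u_n$ and $v_n$ by $u_n\wedge w_n$ and $v_n\wedge w_n$. These still converge to $A$ and $B$, and their maximum is exactly $w_n$. Since $u_n\vee w_n\to C$, part (a) and (1) give

$$\limsup|u_n\wedge w_n|/\varepsilon\leq P(A)+P(C)-P(C)=P(A),$$

and similarly for $B$. ∎

*Proof of Theorem 3.* The unchanged points give a $(0,j_n/n)$-matching of $X_n$ and $Y_n$. By Theorem 2 it suffices to treat $\mathcal T^n_t:=\mathcal T_{\varepsilon,t\varepsilon}(X_n)$. Apply Lemma 2 to the constant cuts $\pm1$ and to the sets $\varnothing,\mathbb R^d$. It shows that both families are empty for $t\geq t_0:=\omega(1)+1$ and large $n$, so we need only consider $t\leq t_0$.

Fix $\eta>0$, and choose $\gamma>0$ with $\omega(4\gamma)<\eta/2$. Call $u$ and $A$ *close* if $\operatorname{dist}(u,A)\leq\gamma$.

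**(1)** The following statements hold for all large $n$.

- **(A)** For cuts $u,v$ of order at most $t_0\varepsilon$, there are sets $A,B$ such that the pairs $(u,A)$, $(v,B)$ and $(u\wedge v,A\cap B)$ are close. In each pair the perimeter exceeds the order divided by $\varepsilon$ by at most $\eta$.
- **(B)** For sets $A,B$ of perimeter at most $t_0$, there are cuts $u,v$ such that the same three pairs are close. In each pair the order divided by $\varepsilon$ exceeds the perimeter by at most $\eta$.
- **(C)** No element of $\mathcal T^n_t$ distinguishes cuts $u,v$ of order at most $(t-\eta)\varepsilon$ with $\mu\{\bar u\neq\bar v\}\leq3\gamma$. No element of $\mathcal T_t(\rho)$ distinguishes sets of perimeter at most $t-\eta$ at distance at most $3\gamma$.

Indeed, given a sequence of counterexamples to (A), pass to a subsequence along which the three rescaled orders converge. Lemma 4(a) supplies limit sets that satisfy (A) for large $n$ in a further subsequence. A sequence of counterexamples to (B) has a limit point $(A,B)$ by compactness. By lower semicontinuity, the cuts given by Lemma 4(b) for this limit eventually satisfy (B) along the subsequence. Statement (C) follows from Lemma 2 and (4).

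**(2)** Let $t>2\eta$ and $\tau\in\mathcal T^n_t$. For $P(A)<t-2\eta$, statement (B) provides a close cut $u$ of order at most $(t-\eta)\varepsilon$. Declare that $A\in\Phi(\tau)$ if $u\in\tau$. By (C), this does not depend on the choice of $u$.

We check Definition 3. Property 1 follows by negating $u$, and property 3 follows from (B). For property 2, let $A\subset B$ and $A\in\Phi(\tau)$, and take $u,v$ from (B). The cut $u\wedge v$ is close to $A$, so it lies in $\tau$, and therefore so does $v$. Finally, (C) shows that $\Phi(\tau)$ does not distinguish sets at distance at most $\gamma$, which gives property 4.

We have defined $\Phi:\mathcal T^n_t\to\mathcal T_{t-2\eta}(\rho)$. Exchanging cuts and sets, and using (A), defines in the same way $\Psi:\mathcal T_t(\rho)\to\mathcal T^n_{t-2\eta}$. Both maps commute with restriction.

**(3)** Let $|u|<(t-4\eta)\varepsilon$, and choose a close set $A$ with $P(A)<t-3\eta$. Then

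$$u\in\Psi\Phi(\tau)\iff A\in\Phi(\tau)\iff u\in\tau.$$

The other composite is symmetric. So $\Phi$ and $\Psi$ form a $2\eta$-interleaving. Since $\eta$ was arbitrary, the theorem follows. ∎

The branch points of the limit have a geometric description, and the sample recovers the corresponding boundaries.

**Corollary 1.** *Under the hypotheses of Theorem 3, let $\tau\neq\tau'$ be in $\mathcal T_t(\rho)$, and put $h=\inf\{P(A):A\in\tau\setminus\tau'\}$.*

*(a) The restrictions of $\tau$ and $\tau'$ to level $s\leq t$ agree exactly when $s\leq h$. The infimum is attained, and every minimizer is a local minimizer of $P$ among all sets.*

*(b) Fix $h<s<t$ and $0<2\eta<t-s$. Let $\tau_n,\tau'_n\in\mathcal T^n_s$ be the restrictions of $\Psi(\tau),\Psi(\tau')$, and let $u_n$ be a cut of least order in $\tau_n\setminus\tau'_n$. Then, in probability, $|u_n|/\varepsilon_n\to h$ and the distance from $u_n$ to the set of minimizers tends to zero.*

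*Proof.* The first assertion is immediate from the definition of $h$. Attainment follows from compactness and property 4. By Lemma 2(b), a set of smaller perimeter near a minimizer would also lie in $\tau\setminus\tau'$, which is impossible.

For (b), the cuts that Lemma 4(b) provides for a minimizer eventually lie in $\tau_n\setminus\tau'_n$. So $\limsup|u_n|/\varepsilon_n\leq h$. By Lemma 4(a), every subsequence of $u_n$ has a further subsequence converging to a set $A$, with $P(A)$ at most the limit of the rescaled orders. By the definition of $\Psi$ we have $A\in\tau\setminus\tau'$. Hence $P(A)\geq h$, and both assertions follow. ∎

If $\rho$ is smooth in $\Omega$ and $d\leq7$, the regularity theorem for area minimizing boundaries [23, §37] applies. The boundary in $\Omega$ of each minimizer is then a smooth stable minimal hypersurface, possibly empty, for the metric $\rho^{2/(d-1)}dx^2$.

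Let $G_n$ be the graph on $X_n$ joining points at distance at most $\varepsilon_n$. In our notation, a *Robertson–Seymour tangle* of order $j$ chooses one of $\pm u$ for each cut with fewer than $j$ zeros. It is required that no three of the subgraphs induced on the chosen sets $\{u\leq0\}$ cover $G_n$. By [21, (4.3)], the largest order of such a tangle equals the branch-width $\operatorname{bw}(G_n)$ as soon as either is at least $3$.

**Corollary 2.** *Under the hypotheses of Theorem 3, the Robertson–Seymour tangles of $G_n$ of order $\lceil tn\varepsilon_n\rceil$ converge to $\mathcal T_t(\rho)$ in the same sense. In particular,*

$$\frac{\operatorname{bw}(G_n)}{n\varepsilon_n}\longrightarrow w(\rho):=\sup\{t:\mathcal T_t(\rho)\neq\varnothing\}\in(0,\infty)\qquad\text{in probability.}$$

*Proof.* A vertex or edge not contained in $\{u\leq0\}$ is contained in $\{u\geq0\}$. Hence these tangles satisfy Definition 1. It remains to show that $\Psi$ takes values among them.

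First, no $A,B,C\in\tau\in\mathcal T_t(\rho)$ have null intersection. Submodularity gives $P(A\cup B^c)+P(B\cup A^c)\leq P(A)+P(B)$. So we can enlarge one of $A,B$ within $\tau$, without changing $A\cap B$, until their complements are disjoint. Do this for each of the three pairs. If the triple intersection were null, we would now have $A\cap B=C^c$, contrary to properties 1 and 3.

Next, suppose the sets $\{u_i\leq0\}$, $i=1,2,3$, cover the vertices, so that $u_1\wedge u_2\wedge u_3\leq0$. Limits of such triples have null intersection. The argument for (A) thus shows that, for large $n$, any such triple of orders at most $t_0\varepsilon$ is close to sets $A_i$ with null intersection and $P(A_i)\leq|u_i|/\varepsilon+\eta$. The three cuts therefore cannot all lie in $\Psi(\tau)$.

Finally, $w(\rho)>0$ by Example 4, and $w(\rho)\leq t_0$. ∎

*Remark 1.* By Theorem 1, $w(\rho)$ also bounds every competing method. With probability tending to one, no functor satisfying (I) and (II) has a cluster of $X_n$ at scale $\varepsilon_n$ and strength $(w(\rho)+\eta)\varepsilon_n$.

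*Remark 2.* The corruption $o(n\varepsilon_n)$ in Theorem 3 cannot be replaced by $O(n\varepsilon_n)$, since an added clique of mass $2w(\rho)\varepsilon_n$ creates a cluster of that strength. The results above give neither a rate of convergence nor an efficient algorithm for computing $\mathcal T$.
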